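# Fixed-Parameter Sparse Recovery at the Square Root of the Condition Number: An Algorithm and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\kappa_m$ be the condition number of $A^TA$ restricted to $m$-sparse vectors, where $A\in\mathbb R^{N\times M}$. The general guarantees for convex and greedy recovery of $s$-sparse signals require $m$ to be of order $s\kappa_m$ or more. We give an algorithm that requires only $m\ge 23\,s^{3/2}\sqrt{\kappa_m}$ and uses $m^{O(s)}M^2N$ arithmetic operations. Its cost is exponential in $s$, but the exponent of the dimension is fixed. For every observation it returns an $(m-s)$-sparse vector that fits at least as well as every $s$-sparse vector, so it is stable under noise.

Assuming that $k$-Clique has no randomized fixed-parameter algorithm, we show that the exponent $1/2$ is optimal for running times $f(m)\cdot\mathrm{poly}$, and that polynomial time admits no exponent below $1$. Both lower bounds allow arbitrary polynomial factors in $s$.

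We apply these results to the isometry hypothesis used in the stability analysis of non-convex iteratively re-weighted least squares (IRLS). When the order $m$ in that hypothesis exceeds a suitable polynomial in $s$, it permits fixed-parameter recovery for penalty exponents $\nu>2/3$. Under the same complexity assumption, it does not for $\nu<2/3$.

## I. Introduction

Compressive sampling asks for an $s$-sparse vector $x\in\mathbb R^M$, given $b=Ax+n$ with $\|n\|_2\le\eta$. Exhaustive search over about $M^s$ supports is stable whenever $\kappa_{2s}$ is finite. Faster methods need more, namely control of $\kappa_m$ at an order $m$ that is large compared with $\kappa_m$ itself.

For $\ell_1$-minimization, the analysis of Candès, Romberg and Tao [2] requires $m\gtrsim s\kappa_m$. Greedy methods were studied by Natarajan [3] and Zhang [4], among others. Axiotis and Sviridenko [5] obtained the linear dependence $m\gtrsim s\kappa_m$ for matching the best $s$-sparse fit, up to any additive tolerance. Lin, Mirrokni and Woodruff [6] showed, under a small-set expansion hypothesis, that output sparsity $O(s\kappa^{1-\gamma})$ is unattainable in polynomial time. Their result leaves open both larger powers of $s$ and running times that are exponential in $s$ but not in $\log M$. Other lower bounds involving conditioning appear in [7], [8].

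Non-convex penalties promise more. With $\delta_m$ the restricted isometry constant, Saab, Chartrand and Yılmaz [9] proved that $\ell_\nu$-minimization, $0<\nu\le1$, is stable if

$$\frac{1+\delta_m}{1-\delta_{m+s}}<\Big(\frac ms\Big)^{2/\nu-1}.\tag{1}$$

For small $\nu$, this allows $\kappa_m$ to be any power of $m/s$. Babadi, Ba, Purdon and Brown [1] use the same hypothesis, their Eq. (28), for the IRLS$(\nu,\varepsilon)$ algorithms. Their stability statement applies provided that the iterates reach the global minimizer. This raises the question of which $\nu$ allow the guarantee behind (1) to be attained, by IRLS or by anything else, without a search whose exponent in $M$ grows with $s$.

In this work, we determine the best exponent of $\kappa_m$ for two classes of running times. In the table, $C,c,\gamma>0$ are arbitrary constants, and the last column assumes that $k$-Clique has no randomized fixed-parameter algorithm.

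| Running time | Sufficient | Not sufficient |
|---|---|---|
| polynomial | $m\gtrsim s\kappa_m$ (known) | $m\ge Cs^c\kappa_m^{1-\gamma}$ |
| $f(m)\cdot$ polynomial | $m\ge23s^{3/2}\kappa_m^{1/2}$ | $m\ge Cs^c\kappa_m^{1/2-\gamma}$ |

To our knowledge, the second row gives the first guarantee that is sublinear in $\kappa_m$, holds for general matrices, and has a fixed exponent of $M$ in its running time. Since $2/\nu-1=2$ at $\nu=2/3$, it identifies $2/3$ as the critical exponent for (1) when $m$ exceeds a suitable polynomial in $s$.

Our algorithm enlarges the dictionary by sparse combinations of columns. Kelner, Koehler, Meka and Rohatgi [10] used this idea for designs whose known covariance has few outlying eigenvalues. We also use the standard recursion for greedy approximation [11] and a bounded search tree [12]. The lower bounds combine an agreement argument in the style of Raz and Safra [13] with the link between lossless expansion and $\ell_1$ isometry due to Berinde et al. [14]. Tensor codes were used for the hardness of finding sparse real vectors, without an isometry promise, by Bhattiprolu et al. [15].

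Section II fixes notation. Sections III and IV define and analyze the algorithm. Section V constructs the hard matrices, and Section VI proves the lower bounds. Section VII returns to IRLS, and Section VIII concludes.

## II. Restricted condition numbers and fixed-parameter algorithms

### A. Notation

For $m\le M$, let $\lambda_m$ and $\Lambda_m$ be the minimum and maximum of $\|Ah\|_2^2$ over $m$-sparse unit vectors $h$. Then

$$\kappa_m:=\Lambda_m/\lambda_m,\qquad \delta_m:=\max\{\Lambda_m-1,\,1-\lambda_m\}.$$

A bound on $\kappa_m$ includes the requirement $\lambda_m>0$. We write $a_j$ for the columns of $A$, $A_S$ for the submatrix indexed by $S$, and $\|y\|_0$ for the number of non-zero entries of $y$.

### B. The complexity assumption

An algorithm is *fixed-parameter* if it runs in time $f(m)$ times a fixed polynomial in the input length, for some computable $f$. Our lower bounds use the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$ [12].

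**Assumption (C).** Given a graph with $k$ vertex classes of size $K$, no bounded-error randomized algorithm decides in time $f(k)K^{O(1)}$ whether there is a clique with one vertex in each class.

The signals in our lower bounds have integer entries. An algorithm *recovers* such a signal $x$ if, given $(A,Ax,s,m)$, it returns $\hat x$ with $\|\hat x-x\|_\infty<1/2$ with probability at least $2/3$.

## III. Cluster pursuit

A vector can be strongly correlated with only a few columns of $A$. Groups of columns that nearly cancel can therefore be enumerated cheaply, and the remaining interactions are weak.

### A. Definition

Put $t:=\lceil m/2\rceil$. For a set $S_0$ of at most $s$ indices, let $P$ be the orthogonal projection onto the complement of the range of $A_{S_0}$. Put $\tilde A:=PA$, with columns $\tilde a_j$.

For $v\in\mathbb R^N$, let $\mathrm{Top}(v)$ consist of the $t$ indices with the largest values of $|\langle\tilde a_j,v\rangle|$. Throughout, ties are broken by a fixed order. The squares of these $t$ values sum to at most $\Lambda_m\|v\|_2^2$. Hence

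$$|\langle \tilde a_j,v\rangle|\le\theta\|v\|_2\quad\text{for }j\notin \mathrm{Top}(v),\qquad \theta^2:=\Lambda_m/t.\tag{2}$$

**Definition 1 (Clusters).** A *cluster* is an integer vector with entries in $[-m,m]$ and at most $s$ non-zero entries, built as follows. Start from a vector with one non-zero entry. Then, any number of times, give the current vector $y$ a new non-zero entry at an index in $\mathrm{Top}(\tilde Ay)\setminus\operatorname{supp}y$.

**Definition 2 (Cluster pursuit).** The algorithm explores a tree of sets $S_0$, rooted at $\emptyset$. At each node it performs four steps.

1. Set $U_1:=\mathrm{Top}(Pb)$.
2. Start with $U_2=\emptyset$ and a counter equal to $0$. While the counter is less than $t$, let $r$ be the least-squares residual of $b$ on the columns $S_0\cup U_2$. Choose a cluster $y$ with $\tilde Ay\neq0$ that maximizes
$$g(y):=\frac{\langle r,\tilde Ay\rangle^2}{\|y\|_0\,\|\tilde Ay\|_2^2}.$$
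Add $\operatorname{supp}y$ to $U_2$, and add $\|y\|_0$ to the counter.
3. Record the least-squares fits of $b$ on $S_0\cup U_1$ and on $S_0\cup U_2$.
4. If $|S_0|<s$, create a child $S_0\cup\{j\}$ for each $j\in(U_1\cup U_2)\setminus S_0$.

The output $\hat x$ is a recorded fit with the smallest residual.

The algorithm does not need to know $\lambda_m$, $\Lambda_m$ or the noise level.

### B. Decomposition into clusters

**Proposition 3.** Every $s$-sparse integer vector $z$ with $\|z\|_\infty\le m$ is a sum of clusters $y_i$ with disjoint supports such that

$$\sum_i\|\tilde Ay_i\|_2^2\le 2\|\tilde Az\|_2^2+4s^2\theta^2\|z\|_2^2.\tag{3}$$

*Proof:* Start $y_1$ with any non-zero entry of $z$. As long as an unused index of $\operatorname{supp}z$ lies in $\mathrm{Top}(\tilde Ay_1)$, add that entry of $z$ to $y_1$. Then build $y_2$ from the unused entries in the same way, and so on.

No index of a later cluster lies in $\mathrm{Top}(\tilde Ay_i)$. Let $V$ be the left side of (3). Expanding $\|\tilde Az\|_2^2$ and using (2) gives

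$$V\le\|\tilde Az\|_2^2+2\theta\|z\|_1\sum_i\|\tilde Ay_i\|_2\le\|\tilde Az\|_2^2+2\theta\|z\|_1\sqrt{sV}.$$

The last term is at most $V/2+2s\theta^2\|z\|_1^2$, and $\|z\|_1^2\le s\|z\|_2^2$. ∎

## IV. Stability of cluster pursuit

**Theorem 4.** Let $m\le M$, and suppose that

$$\kappa_m\le \frac{m^2}{512\,s^3}.\tag{4}$$

For every $b\in\mathbb R^N$, cluster pursuit uses $m^{O(s)}M^2N$ arithmetic operations and returns an $(m-s)$-sparse vector $\hat x$ with

$$\|b-A\hat x\|_2\le\min_{\|x\|_0\le s}\|b-Ax\|_2.\tag{5}$$

In particular, if $b=Ax+n$ with $x$ $s$-sparse and $\|n\|_2\le\eta$, then $\|\hat x-x\|_2\le2\eta/\sqrt{\lambda_m}$.

*Proof:* Write $\lambda=\lambda_m$ and $\Lambda=\Lambda_m$. By (4), $m\ge22s$. We have $|U_1|,|U_2|\le t+s-1$, so every recorded fit has at most $t+2s-1\le m-s$ non-zero entries.

The tree has at most $(2m)^{s+1}$ nodes. Each node has at most $M(2m)^{2s}$ clusters, and each evaluation of Top costs $O(MN)$. This gives the operation count. The error bound follows from (5), because $\hat x-x$ is $m$-sparse.

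To prove (5), let $x$ attain the minimum, and put $S:=\operatorname{supp}x$ and $e:=b-Ax$. Then $e$ is orthogonal to the columns of $A_S$. Choose a node $S_0\subseteq S$ of maximal size. If $S_0=S$, we are done.

Otherwise, put $S':=S\setminus S_0$ and $x':=x_{S'}$. By maximality, neither $U_1$ nor $U_2$ meets $S'$ at this node. Rescaling $b$ changes none of the selected sets, so assume $\|x'\|_2=1$. We show that one of the two fits at this node has residual norm at most $\|e\|_2$.

We have $Pb=e+\tilde Ax'$, and the two terms are orthogonal. Hence

$$\Delta_0:=\|Pb\|_2^2-\|e\|_2^2=\|\tilde Ax'\|_2^2=\langle Pb,\tilde Ax'\rangle .$$

*Case 1: $\Delta_0\ge s\theta^2$.* Some $j\in S'$ has $|\langle\tilde a_j,Pb\rangle|\ge\Delta_0/\sqrt s$. Since $j\notin U_1$, all $t$ indices of $U_1$ satisfy the same bound. Adding these columns lowers the squared residual by at least

$$\frac{\|\tilde A_{U_1}^TPb\|_2^2}{\Lambda}\ge\frac{t\Delta_0^2}{s\Lambda}=\frac{\Delta_0^2}{s\theta^2}\ge\Delta_0 .$$

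So the fit on $S_0\cup U_1$ satisfies (5).

*Case 2: $\Delta_0<s\theta^2$.* Obtain $z$ by rounding the entries of $mx'$ toward zero, and put $w:=x'-z/m$. Then $\|z\|_2\le m$ and

$$\|\tilde Aw\|_2^2\le\frac{\Lambda s}{m^2}\le\min\Big\{\frac{\lambda}{16},\frac{s\theta^2}{22}\Big\}.\tag{6}$$

It follows that $\|\tilde Az\|_2^2\le2s\theta^2m^2$. Proposition 3 gives clusters with

$$z=\sum_iy_i,\qquad\sum_i\|y_i\|_0\le s,\qquad\sum_i\|\tilde Ay_i\|_2^2\le8s^2\theta^2m^2.\tag{7}$$

Suppose that $\Delta:=\|r\|_2^2-\|e\|_2^2$ is positive at every stage of Step 2, including the end. At any stage, $r=Pb-\tilde Av$ for some $v$ supported on $U_2$, and $r\perp\tilde Av$. Thus $r-e=\tilde A(x'-v)$.

This is the image under $A$ of a vector supported on $S\cup U_2$ that agrees with $x'$ on $S'$. Since $|S\cup U_2|\le m$, we get $\|r-e\|_2^2\ge\lambda$. Moreover,

$$\langle r,\tilde Ax'\rangle=\langle r,r-e\rangle=\tfrac12\Delta+\tfrac12\|r-e\|_2^2 .$$

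As $e\perp\tilde Aw$, (6) gives $|\langle r,\tilde Aw\rangle|\le\frac14\sqrt\lambda\,\|r-e\|_2\le\frac14\|r-e\|_2^2$. Therefore

$$\langle r,\tilde Az\rangle\ge m(\Delta+\lambda)/4 .$$

Let $g$ be the maximum found in Step 2. By (7) and the Cauchy–Schwarz inequality,

$$\langle r,\tilde Az\rangle\le\sum_i\sqrt{g\|y_i\|_0}\;\|\tilde Ay_i\|_2\le\sqrt{8g\,s^3\theta^2m^2}.$$

Hence $g\ge(\Delta+\lambda)^2/(128s^3\theta^2)$.

Selecting the maximizing cluster $y$ lowers $\Delta$ by at least $g\|y\|_0$. It therefore raises $1/(\Delta+\lambda)$ by at least $\|y\|_0/(128s^3\theta^2)$. When the counter has reached $t$, we obtain

$$\frac1\lambda>\frac1{\Delta+\lambda}\ge\frac{t}{128s^3\theta^2}\ge\frac{m^2}{512s^3\Lambda}.$$

This contradicts (4). So $\Delta\le0$ at some stage, and since $\Delta$ never increases, the fit on $S_0\cup U_2$ satisfies (5). ∎

**Corollary 5 (Correlated Gaussian designs).** Let the rows of $A$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is unknown and has condition number at most $\kappa$. Suppose that $m:=\lceil40s^{3/2}\sqrt\kappa\,\rceil\le M$. There are absolute constants $C_0,c_0>0$ such that, if $N\ge C_0m\log(eM/m)$, then with probability at least $1-2e^{-c_0N}$ cluster pursuit returns every $s$-sparse $x$ exactly from $Ax$.

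*Proof:* Apply the Gaussian singular value bounds [16] on each support of size $m$, and take a union bound. With the stated probability, $\|Ah\|_2^2/N$ lies between $\frac12h^T\Sigma h$ and $\frac32h^T\Sigma h$ for all $m$-sparse $h$. Then $\kappa_m\le3\kappa$, and (4) holds. ∎

**Remark.** This sample size is $O(s^{3/2}\sqrt\kappa\log M)$. The standard guarantee for $\ell_1$-minimization is $O(s\kappa\log M)$, so the improvement begins when $\kappa$ exceeds a constant multiple of $s$.

## V. A family of hard measurement matrices

### A. Construction

Take a graph with $k\ge3$ classes of size $K=2^L$, and put $R:=\binom k2$. By Appendix B, it suffices to treat graphs with exactly one clique that meets every class. Adding isolated vertices lets us assume that $K$ exceeds any required computable function of $k$.

Let $q$ be a multiple of $R$, and let $m\ge3q$. For fixed $k$, both will be bounded by polynomials in $L$. Choose a prime $p\in(P_0,2P_0]$, where $P_0:=\max\{4m^2,L\}$, and put

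$$d:=\big\lceil\big(L/(k^2\log_2p)\big)^{1/3}\big\rceil .$$

For large $K$,

$$K\le p^{k^2d^3}\le K^2,\qquad L^{1/4}\le d\le L^{1/3},\qquad kd<p,\qquad m\le K.\tag{8}$$

Let $E$ be the space of polynomials over $\mathbb F_p$ of degree less than $kd$. We use three kinds of linear maps on $E$.

- For $1\le j\le q$, $\tau_j$ is reduction modulo $(X-j)^d$. Any $k$ of these maps are jointly injective.
- For $1\le c\le k$, $\sigma_c:E\to\mathbb F_p^d$ extracts the $c$-th block of $d$ coefficients.
- Match the $R$ pairs of classes with the residues modulo $R$. If $j$ corresponds to $\{c,c'\}$, put $\pi_j:=(\tau_j,\sigma_c,\sigma_{c'})$, and let $E_j$ be its image.

Identify each vertex class with a subset of $\mathbb F_p^d\otimes E\otimes E$, which (8) permits. By applying the $\sigma_c$ in the first factor, tensors in $E^{\otimes3}$ correspond bijectively to $k$-tuples in this space. Let $X^*$ be the tensor of the unique clique.

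For $\alpha\in\{1,2,3\}$, let $f^\alpha_j$ apply $\pi_j$ in the $\alpha$-th factor. Maps in different factors commute. We call $(\alpha,j)$ a *plane* of direction $\alpha$. Its *labels* are the elements of $f^\alpha_j(E^{\otimes3})$, with one restriction. For $\alpha=1$, we keep only those labels whose $\sigma_c$ and $\sigma_{c'}$ components form an edge between the classes $c$ and $c'$.

The columns of our matrix are indexed by pairs of a plane and one of its labels. A vector $h$ is thus a family of real functions $h_{\alpha,j}$ on labels. For a map $f$, write $f_*\mu(y):=\sum_{f(u)=y}\mu(u)$. Define $B_0h$ as the list of all values of

$$(f^{\alpha'}_{j'})_*h_{\alpha,j}-(f^\alpha_j)_*h_{\alpha',j'},\qquad\alpha<\alpha',\quad1\le j,j'\le q.\tag{9}$$

Let $B$ be $B_0$ with a row of ones appended. Its entries lie in $\{0,\pm1\}$. It has between $K$ and $3qK^6$ columns, and at most $3q^2K^6+1$ rows.

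Let $x^*$ be the indicator of the $3q$ labels $f^\alpha_jX^*$. Then $Bx^*=(0,\dots,0,3q)^T$. This vector is known without knowing the clique, and the clique can be read from $x^*$.

### B. Expansion

Let $\mu$ be a real function on a finite set, and let $f$ be a map on that set. In each fiber of $f$ that meets $\operatorname{supp}\mu$, call one point of largest $|\mu|$ *dominant*. Let $\operatorname{loss}(\mu,f)$ be the sum of $|\mu|$ over the non-dominant points. Clearly

$$\|\mu\|_1\le\|f_*\mu\|_1+2\operatorname{loss}(\mu,f).\tag{10}$$

**Proposition 6.** Define $D$ in one of the following ways:

(a) $D:=2k\log_2(2m)$, provided that $d\ge4m$;

(b) $D:=\frac12kd(d+1)(2pm)^{1/(d+1)}$, provided that $d\ge15$.

For every finite-dimensional $\mathbb F_p$-space $Z$ and every $2m$-sparse real function $\mu$ on $E\otimes Z$,

$$\sum_{j=1}^q\operatorname{loss}(\mu,\pi_j\otimes I)\le D\|\mu\|_1.$$

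The proof is in Appendix A.

### C. An $\ell_1$ inequality

**Proposition 7.** Suppose that the graph has exactly one clique meeting every class, and that $\beta:=D/q\le1/(170R^2)$. Then every $m$-sparse $h$ satisfies

$$\|h\|_1\le\frac{26R^2}{q}\|B_0h\|_1+|\mathbf 1^Th|.\tag{11}$$

*Proof:* After subtracting $(\mathbf 1^Th/3q)\,x^*$, it suffices to treat $2m$-sparse $h$ with $\mathbf 1^Th=0$. Put

$$H_\alpha:=\frac1q\sum_j\|h_{\alpha,j}\|_1,\qquad H:=H_1+H_2+H_3,\qquad\rho:=\frac{\|B_0h\|_1}{q^2}.$$

We must show that $H\le26R^2\rho$.

*Step 1: matching mass.* For a real function $\mu$, let

$$\mathcal Z(\mu):=\{(u,t):t\text{ lies strictly between }0\text{ and }\mu(u)\}.$$

Under counting measure times Lebesgue measure, this set has measure $\|\mu\|_1$.

Consider two pairs $(\mu,f)$ and $(\mu',f')$, where $f$ and $f'$ have a common target. Their *link* is the partial map $(u,t)\mapsto(u',t)$ from $\mathcal Z(\mu)$ to $\mathcal Z(\mu')$. It is defined when $u$ and $u'$ are dominant, $f(u)=f'(u')$, and $(u',t)\in\mathcal Z(\mu')$. It is injective and preserves measure.

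The link is undefined on a set of measure at most $\operatorname{loss}(\mu,f)+\sum|\mu(u)-\mu'(u')|$. Here the sum runs over dominant $u$, with $\mu'(u'):=0$ if $u$ has no partner. Comparing each dominant value with the sum over its fiber bounds this measure by

$$2\big(\operatorname{loss}(\mu,f)+\operatorname{loss}(\mu',f')+\|f_*\mu-f'_*\mu'\|_1\big).\tag{12}$$

*Step 2: three planes.* Fix $i,j,l$, and write

$$\mu_j:=h_{1,j},\qquad\mu'_l:=h_{2,l},\qquad\omega:=h_{3,i},\qquad\zeta:=(f^2_l)_*\mu_j .$$

There are two routes from $\mathcal Z(\omega)$ to $\mathcal Z(\zeta)$:

- link $(\omega,f^1_j)$ to $(\mu_j,f^3_i)$, and then $(\mu_j,f^2_l)$ to $(\zeta,\mathrm{id})$;
- link $(\omega,f^2_l)$ to $(\mu'_l,f^3_i)$, and then $(\mu'_l,f^1_j)$ to $(\zeta,\mathrm{id})$.

Call $(w,t)\in\mathcal Z(\omega)$ *good for $(j,l)$* if both routes are defined at it and both end at points that are dominant for $(\zeta,f^3_i)$.

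Links are injective and preserve measure. So the points that are not good have measure at most the sum of four bounds (12), plus $2\operatorname{loss}(\zeta,f^3_i)$. This expression contains seven non-trivial losses and three differences of the form (9), each with coefficient $2$. By Proposition 6, its average over $i,j,l$ is at most

$$14\beta H+2\rho.\tag{13}$$

For a good point, let $u_j\in\operatorname{supp}\mu_j$ and $v_l\in\operatorname{supp}\mu'_l$ be the intermediate labels. Note that $u_j$ does not depend on $l$, and $v_l$ does not depend on $j$. The endpoints $f^2_lu_j$ and $f^1_jv_l$ have the same image under $f^3_i$, namely $f^1_jf^2_lw$. Both are dominant, so

$$f^2_lu_j=f^1_jv_l.\tag{14}$$

*Step 3: good points come from the clique.* Let $J$ and $J'$ be subsets of $\{1,\dots,q\}$, each containing one index from every residue class modulo $R$. Since $R\ge k$, the maps $\iota:=(\pi_j)_{j\in J}$ and $\iota':=(\pi_l)_{l\in J'}$ are injective.

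Suppose that $(w,t)$ is good for every $(j,l)\in J\times J'$. By (14), the array $(f^2_lu_j)_{j,l}$ lies in both

$$\Big(\bigoplus_{j\in J}E_j\Big)\otimes\iota'(E)\otimes E\qquad\text{and}\qquad\iota(E)\otimes\Big(\bigoplus_{l\in J'}E_l\Big)\otimes E.$$

The intersection of these spaces is $\iota(E)\otimes\iota'(E)\otimes E$. So the array equals $(f^1_jf^2_lY)_{j,l}$ for some tensor $Y\in E^{\otimes 3}$.

Injectivity of $\iota'$ gives $u_j=f^1_jY$ for all $j\in J$. These labels certify an edge for every pair of classes, so $Y=X^*$. Then $f^1_jw=f^3_iu_j=f^1_jf^3_iX^*$ for all $j\in J$, and injectivity of $\iota$ gives $w=f^3_iX^*$.

Let $O$ be the average over $i$ of the $\ell_1$ mass of $h_{3,i}$ outside the label $f^3_iX^*$. Choose $i$, $J$ and $J'$ independently and uniformly. A union bound over the $R^2$ pairs in $J\times J'$, together with (13), yields

$$O\le R^2(14\beta H+2\rho).\tag{15}$$

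*Step 4: the remaining mass.* Let $z_{\alpha,j}$ be the sum of the values of $h_{\alpha,j}$, and let $\bar z_\alpha$ be its average over $j$. For two planes of different directions, these sums differ by at most the $\ell_1$ norm of (9).

Since $\bar z_1+\bar z_2+\bar z_3=0$, we have $|\bar z_1|\le\rho$. The average of $|z_{3,i}|$ is therefore at most $2\rho$, and so $H_3\le2O+2\rho$.

By (10) and Proposition 6, $H_1+H_2\le2H_3+\rho+2\beta H$. Combining these bounds with (15) and $R\ge3$, we find

$$H\le6O+7\rho+2\beta H\le85R^2\beta H+13R^2\rho\le\tfrac12H+13R^2\rho.\qquad∎$$

## VI. Lower bounds

### A. Fixed-parameter time

**Theorem 8.** Fix an integer $a\ge2$ and $\gamma>0$. Under Assumption (C), no randomized fixed-parameter algorithm recovers every $s$-sparse $x\in\{0,1\}^M$ for all $s\ge2$ and all matrices with entries in $\{0,\pm1\}$ that satisfy

$$\kappa_m\le\frac{m^2}{s^{2-\gamma}},\qquad m=s^a .$$

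*Proof:* Put $s:=3q$ and $m:=s^a$. Choose $q$, depending only on $k$, $a$ and $\gamma$, so large that

$$\frac{2k\log_2(2m)}{q}\le\frac1{170R^2},\qquad 3000k^{10}\le s^\gamma .$$

For large $K$ we have $d\ge4m$. Proposition 7 then applies, with choice (a) of $D$.

Every column of $B$ has squared norm $2q+1$. Two distinct labels of one plane have equal images under at most $k-1$ maps in each of the other two directions. Their columns therefore have inner product in $[1,2k-1]$. Columns from different planes have inner product $0$ or $1$. Consequently, for every $h$,

$$\big|\,\|Bh\|_2^2-(2q+1)\|h\|_2^2\,\big|\le2k\|h\|_1^2.\tag{16}$$

In particular, $\Lambda_m\le3km$.

If $h$ is $m$-sparse, then $B_0h$ has at most $2qm$ non-zero entries. By (11),

$$\|h\|_1\le38R^2\sqrt{m/q}\;\|Bh\|_2 .$$

Substituting this into (16) gives $\lambda_m\ge q^2/(1500kR^4m)$. Hence

$$\kappa_m\le4500k^2R^4\frac{m^2}{q^2}\le3000k^{10}\frac{m^2}{s^2}\le\frac{m^2}{s^{2-\gamma}}.$$

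A recovery algorithm applied to $(B,Bx^*)$ finds $x^*$ after rounding, and hence finds the clique. Since $m$ depends only on $k$, this takes time $f(k)K^{O(1)}$. By Appendix B, this contradicts (C). ∎

### B. Polynomial time

The growth of $\Lambda_m$ in the last proof comes from rows with many non-zero entries. We can remove it at the price of logarithmic factors in the sparsity.

**Theorem 9.** Fix an integer $a\ge2$. Under Assumption (C), no randomized polynomial-time algorithm recovers every $s$-sparse integer vector for all $s\ge2$ and all matrices with entries in $\{0,\pm1\}$ that satisfy

$$\kappa_m\le2s^2m,\qquad m=s^a .$$

*Proof:* Put $q:=RL$, $T:=7L$, $s:=12q^2T$ and $m:=s^a$. With choice (b), (8) gives $D=O(kL^{2/3})$. So for large $K$, Proposition 7 applies, $q\ge26R^2$, and $B$ has at most $2^T$ columns. In particular,

$$\|h\|_1\le\|Bh\|_1\quad\text{for every $m$-sparse }h.\tag{17}$$

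For each row of $B$ with at least two non-zero entries, arrange its non-zero terms $\pm h_j$ as the leaves of a binary tree of depth at most $T$. Give each internal node other than the root a new unknown. Replace the row by the following rows:

- for each such node, the sum of its children minus its unknown, with right side $0$;
- for the root, the sum of its children, with the original right side.

Call the resulting matrix $B'$. Extend $x^*$ by its partial sums. The extension solves the new system and has at most $3q+3q(2q+1)T\le s$ non-zero entries.

Each row of $B'$ has at most $3$ non-zero entries, and each column has at most $2q+1$. Thus $\Lambda_m(B')\le9q$.

Let $(h,g)$ be $m$-sparse, where $g$ collects the new unknowns, and put $Q:=\|B'(h,g)\|_1$. Summing the rows of each tree gives $\|Bh\|_1\le Q$. So $\|h\|_1\le Q$ by (17).

Each new unknown equals the sum of the leaves below it, minus the entries of $B'(h,g)$ in its subtree. Each leaf and each such entry contributes to at most $T$ unknowns. Hence $\|g\|_1\le T(2q+2)Q$, and

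$$\|(h,g)\|_2\le3qTQ\le3qT\sqrt{3qm}\;\|B'(h,g)\|_2 .$$

Therefore $\lambda_m(B')\ge1/(27q^3T^2m)$, and $\kappa_m(B')\le243q^4T^2m\le2s^2m$.

The matrix $B'$ has size $K^{O(1)}$, with an absolute exponent. A polynomial-time recovery algorithm would find the clique, which again contradicts (C). ∎

### C. Discussion

Theorems 8 and 9 give the last column of the table in Section I. Take $0<\gamma<1/2$, which suffices.

In Theorem 8 we may arrange $\kappa_m\le m^2$, and then $Cs^c\kappa_m^{1/2-\gamma}\le m$ once $a$ is large. Likewise, $Cs^c(2s^2m)^{1-\gamma}\le m$ for large $a$ in Theorem 9.

For large $a$, the matrices of Theorem 9 also satisfy (4). Under (C), the factor $m^{O(s)}$ in Theorem 4 therefore cannot be replaced by a polynomial.

## VII. Consequences for non-convex IRLS

**Corollary 10.** Fix $\nu\in(0,1)$, and consider matrices that satisfy (1).

(i) If $\nu>2/3$ and $m\ge s(512s)^{\nu/(3\nu-2)}$, cluster pursuit achieves $\|\hat x-x\|_2\le2\eta/\sqrt{1-\delta_m}$ for all $s$-sparse $x$ and all noise with $\|n\|_2\le\eta$.

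(ii) If $\nu<2/3$ and (C) holds, no randomized fixed-parameter algorithm recovers all $s$-sparse integer signals for all such matrices, even without noise.

(iii) If (C) holds, then for every $\nu<1$ no randomized polynomial-time algorithm does so.

Parts (ii) and (iii) remain true if $m$ is required to exceed any fixed polynomial in $s$.

*Proof:* In (i), hypothesis (1) gives $\kappa_m<(m/s)^{2/\nu-1}\le m^2/(512s^3)$. So Theorem 4 applies.

For (ii) and (iii), take the instances of Theorem 8 with $\gamma=1$, and those of Theorem 9, respectively. Denote their order by $m'=s^a$. The proofs supply explicit bounds $\Lambda'\ge\Lambda_{m'}$ and $\lambda'\le\lambda_{m'}$. The ratio $\kappa':=\Lambda'/\lambda'$ is at most $m'^2$ in the first case and at most $2s^2m'$ in the second.

Divide the matrix by $\lceil\sqrt{\Lambda'}\rceil$, and put $m:=m'-s\ge m'/2$. Now $\Lambda_{m'}\le1$ and $\lambda_{m'}\ge1/(4\kappa')$. So the left side of (1) is at most $8\kappa'$, while the right side is at least $(m'/2s)^{2/\nu-1}$.

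The exponent $2/\nu-1$ exceeds $2$ in (ii) and exceeds $1$ in (iii). Hence (1) holds for all sufficiently large $a$. ∎

**Remark.** The lower bounds cover every implementation of IRLS whose total cost obeys the stated time bound, whatever its initialization, schedule for $\varepsilon$, or number of restarts. Under (C), no such implementation can dispense with the global-minimizer proviso of [1] on the strength of (1) alone. The value $\nu=1/2$, used in the experiments of [1], falls under part (ii). These are worst-case statements and do not concern the Gaussian matrices in those experiments.

## VIII. Discussion

Up to polynomial factors in the sparsity, and under Assumption (C), the best exponent of the restricted condition number is $1$ in polynomial time and $1/2$ in fixed-parameter time. The square root reflects two uses of the order $m$. The upper isometry bound limits the interaction between clusters, which gains one factor of $m$. The lower isometry bound lets the greedy stage select about $m$ columns, which gains another.

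We have not determined the best power of $s$. Fixed-parameter recovery is possible for $\kappa_m\le m^2/(512s^3)$, and it is conditionally impossible for $\kappa_m\le m^2/s^{2-\gamma}$. For fixed-parameter algorithms, Corollary 10 also leaves open the endpoint $\nu=2/3$ and the case $2/3<\nu<1$ with small $m$. Finally, cluster pursuit is not a diagonal re-weighting scheme, and we do not know whether such a scheme can attain (4).

## Appendix A. Proof of Proposition 6

It suffices to prove that

$$\sum_{j=1}^q\big(|Y|-|\tau_jY|\big)\le D|Y|\qquad\text{for all }Y\subseteq E\text{ with }|Y|\le2m.\tag{18}$$

To see this, let $Y\subseteq E\otimes Z$ have at most $2m$ points. For a uniformly random linear functional $\varphi$ on $Z$, the map $I\otimes\varphi$ identifies a given pair of distinct points with probability at most $1/p$. Since $p>4m^2$, some such map is injective on $Y$. We also have $|(\pi_j\otimes I)Y|\ge|\tau_j(I\otimes\varphi)Y|$. So (18) extends to the maps $\pi_j\otimes I$.

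With $Y_t:=\{u:|\mu(u)|>t\}$,

$$\operatorname{loss}(\mu,f)=\int_0^\infty\big(|Y_t|-|fY_t|\big)\,dt .$$

Integrating the extended form of (18) then proves the proposition.

### Case (a)

We combine the Wronskian argument of Guruswami and Kopparty [17] with an entropy form of the discrete Brascamp–Lieb inequality [18]. Brakensiek et al. [19] used these tools together for list recovery. We include both proofs.

Let $U\subseteq E$ be a subspace of dimension $w$, with $1\le w\le2m$. The Wronskian of a basis of $U$ has degree at most $wkd$. It is non-zero: for a monic basis with distinct degrees, all less than $p$, its leading coefficient is a non-zero Vandermonde determinant.

Put $w_j:=\dim(U\cap\ker\tau_j)$, and choose a basis of $U$ with $w_j$ members in $\ker\tau_j$. This shows that the Wronskian vanishes at $j$ to order at least $w_j(d-w+1)\ge w_jd/2$. Hence

$$\sum_j\dim(U\cap\ker\tau_j)\le2k\dim U.\tag{19}$$

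Next, let $W_j$ be subspaces of a finite vector space $W$. Suppose that weights $c_j\ge0$ satisfy $\sum_jc_j\dim(U\cap W_j)\le\dim U$ for every subspace $U\subseteq W$. We claim that every random element $\xi$ of $W$ satisfies

$$\sum_jc_j\,\mathsf H(\xi\mid\xi+W_j)\le\mathsf H(\xi),\tag{20}$$

where $\mathsf H$ denotes entropy in bits.

We use induction on $\dim W$, and discard the indices with $W_j=0$. The admissible weights form a compact polytope, so it suffices to consider a vertex.

Suppose first that no proper non-zero $U$ gives equality in the hypothesis. Then at most one $c_j$ is non-zero at this vertex. Taking $U=W_j$ shows that $c_j\le1$, and (20) follows.

Otherwise, let $U$ be a proper non-zero subspace that gives equality. The chain rule yields

$$\mathsf H(\xi\mid\xi+W_j)\le\mathsf H(\xi+U\mid\xi+U+W_j)+\mathsf H\big(\xi\mid\xi+(U\cap W_j)\big).$$

For $U'\supseteq U$, the space $(U'\cap(W_j+U))/U$ has dimension $\dim(U'\cap W_j)-\dim(U\cap W_j)$. Because $U$ gives equality, the hypothesis passes to $W/U$. By induction, the weighted sum of the first terms is at most $\mathsf H(\xi+U)$. Induction within each coset of $U$ bounds the weighted sum of the second terms by $\mathsf H(\xi\mid\xi+U)$. This proves (20).

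Finally, take $\xi$ uniform on $Y$, $W:=\operatorname{span}Y$, $W_j:=W\cap\ker\tau_j$ and $c_j:=1/(2k)$. These weights are admissible by (19). Since $F\log_2F\ge F-1$ for every fiber size $F\ge1$,

$$|Y|-|\tau_jY|\le|Y|\,\mathsf H(\xi\mid\tau_j\xi).$$

Summing over $j$ and using (20) gives (18), with $D=2k\log_2(2m)$.

### Case (b)

Kalev and Ta-Shma [20] prove the following for $15\le d\le n\le p$. Join each polynomial $F$ of degree less than $n$ over $\mathbb F_p$ to the $p$ tuples $(j,F(j),F'(j),\dots,F^{(d-1)}(j))$, $j\in\mathbb F_p$. Then every set $Y$ of such polynomials has at least

$$\Big(p-\tfrac12n(d+1)(p|Y|)^{1/(d+1)}\Big)|Y|$$

neighbors.

Take $n=kd$. The number of neighbors equals $\sum_{j\in\mathbb F_p}|\tau_jY|$. This gives (18) with the sum taken over all of $\mathbb F_p$. Every term is non-negative, so (18) follows. ∎

## Appendix B. Reduction to a unique clique

We use a standard variant of the isolation method of Valiant and Vazirani [21]. Independently for each class, choose $i$ uniformly from $\{1,\dots,L+1\}$, and keep each vertex of that class with probability $2^{-i}$.

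Consider a non-empty set of $z$ vertices in one class. One value of $i$ satisfies $1/4<z2^{-i}\le1/2$. For that value, exactly one vertex of the set survives with probability at least $z2^{-i}(1-z2^{-i})\ge3/16$.

Suppose that the graph has a clique meeting every class. Expose the classes in order. In each class, apply the bound above to the vertices that lie in such a clique of the original graph together with the vertices isolated so far. With probability at least $(6(L+1))^{-k}$, exactly one clique survives.

Now repeat the sampling $O((6(L+1))^k)$ times, which is at most $f(k)K$ for a computable $f$. For each sample, build the instance and run the recovery algorithm, stopping it at its time bound. Accept only if its rounded output encodes a clique of the original graph. This procedure never accepts a graph without such a clique, and it accepts a graph with one with probability at least $2/3$.
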